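\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{label=\textup{(\roman*)}}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bfseries The backward-Douglas--Rachford algorithm without coercivity:\\ exact escape laws with applications in signal recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
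\maketitle

\begin{abstract}
The backward-Douglas--Rachford algorithm of Pham, Dao, Amjady, and Shah finds critical points of generalized difference-of-convex (DC) programs with a coercive objective. We determine what the algorithm does when the objective is not coercive, or not even bounded below. For semialgebraic data, the primal-dual iterates either converge and yield a critical point, or escape in a fixed direction according to an exact law: they have a nonzero limit after division by $n^p$, with $p$ a positive rational other than $1/2$, or by $\mu^n$, with $\mu>1$. For given data and parameters, only finitely many $p$ and $\mu$ occur. We identify the algorithm with the classical DC algorithm for a lifted pair of functions, and prove the same trichotomy for the DC algorithm with both components nonsmooth. This yields a DC version of Pazy's theorem on the asymptotic velocity, and convergence for sparse recovery models with bounded penalties and arbitrary sensing matrices. On the capped-$\ell_1$ minus $\ell_2$ model used to test the algorithm, every divergent run escapes along the kernel of the sensing matrix at one explicit speed.
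\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C26, 49M27, 65K05, 14P10.

\section{Introduction}

We write $\mathbb{N}^*$ for the positive integers, and $\R_+$ and $\R_{++}$ for the nonnegative and the positive reals. Euclidean spaces carry the inner product $\ip{\cdot}{\cdot}$ and the norm $\|\cdot\|$. The notation $a\sim b$ means $a/b\to1$, while $a\asymp b$ means that $a/b$ lies between two positive constants. We set $a_+=\max\{a,0\}$. The letter $C$ denotes a positive constant that may change from line to line.

Our subject is the problem
\begin{equation}\label{eq:P}
\min_{x\in\R^d}\ \mathbf{F}(x):=f(x)+h(x)-g(x), \tag{P}
\end{equation}
in which $f$ has a Lipschitz continuous gradient, $h$ is proper and lower semicontinuous, and $g$ is finite and convex. For this generalized \emph{difference-of-convex} (DC) program, Pham, Dao, Amjady, and Shah \cite{PDAS} introduced the \emph{backward-Douglas--Rachford algorithm} (BDR). It applies Douglas--Rachford (DR) splitting to $f+h$ and, following \cite{BB}, a proximal step to the conjugate of $g$. Its iterates converge if $\mathbf F$ is coercive and a Lyapunov function has the \emph{Kurdyka--\L ojasiewicz} (KL) \emph{property} \cite[Theorem~3.6]{PDAS}.

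Hypotheses that exclude escape to infinity are customary in this area. The KL analyses of descent methods \cite{ABS} and of the \emph{DC algorithm} (DCA) and its variants \cite{BB,LPT,WCP} concern bounded sequences, and the recent DR-type methods of \cite{DGG} are analyzed under strong convexity and the existence of a stationary point. Yet coercivity often fails in signal recovery. Underdetermined least squares with a bounded penalty is never coercive. The capped-$\ell_1$ minus $\ell_2$ model on which the BDR is tested in \cite[Section~4.3]{PDAS} is even unbounded below along the kernel of the sensing matrix. We therefore ask: \emph{what does the BDR do on a problem that is not coercive?}

For convex problems, the DR operator is nonexpansive, and Pazy's theorem \cite{Pazy} shows that its $n$th iterate divided by $n$ converges. A nonzero limit certifies primal or dual infeasibility \cite{Banjac,RLY}. The direction of escape when the limit is zero is studied in \cite{BDM}. These arguments depend on nonexpansiveness, which the BDR lacks.

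The closest nonconvex results concern gradient flows. Kurdyka, Mostowski, and Parusi\'nski \cite{KMP} proved Thom's conjecture that a convergent analytic gradient trajectory has a limiting secant. Grandjean \cite{Grandjean} proved its counterpart at infinity for smooth semialgebraic functions, and Do, Jentzen, and Kuckuck \cite{DJK} recently extended both statements to $C^1$ functions definable in any o-minimal structure. Convexity together with the \L ojasiewicz inequality does not suffice \cite{DHL}. These theorems are about continuous trajectories of a differentiable function. The BDR descends a nonsmooth function in the Bregman geometry of another nonsmooth function, and its steps can be as large as the iterates themselves.

We answer the question for semialgebraic $f$, $g$, and $h$. Unless the iterates $\mathbf x_n=(x_n,y_n,z_n,w_n)$ converge, there is $\overline{\mathbf x}\neq0$ such that
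\[
\mathbf x_n/n^p\to\overline{\mathbf x}\ \text{ for a rational } p\in\R_{++}\setminus\{1/2\},
\qquad\text{or}\qquad
\mathbf x_n/\overline\mu^{\,n}\to\overline{\mathbf x}\ \text{ for some } \overline\mu>1.
\]
Thus the direction cannot oscillate, and no logarithmic factors or intermediate rates appear. Escape faster than $\sqrt n$ certifies that \eqref{eq:P} is unbounded below. We first show that the BDR is exactly the DCA for an explicit pair of functions. We then prove the trichotomy for the DCA whenever its first component is strongly convex and its second grows at most quadratically, with no differentiability required of either. To our knowledge, the result is also new for the DCA and for nonconvex DR splitting.

Two ideas come from \cite{KMP}: finitely many characteristic exponents, and a control function formed from the energy divided by a power of the radius, plus a small power of the radius. Our main additional step is to compare each new iterate with a point at which the first DC component takes the same value, chosen on a semialgebraic curve through the old iterate. For homogeneous functions, this comparison reduces to the monotonicity of the Rayleigh quotient in nonlinear power methods \cite{HB}.

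Section~\ref{sec:prelim} collects the semialgebraic tools. Section~\ref{sec:main} recalls the algorithm and proves the escape laws. Section~\ref{sec:app} treats signal recovery models and gives examples, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

For a proper function $\phi$, we denote by $\partial\phi$ its limiting subdifferential, by $\phi^*$ its Fenchel conjugate, and by $\prox_{\gamma\phi}(x)$ the set of minimizers of $\phi+\frac1{2\gamma}\|\cdot-x\|^2$; see \cite{RW}. We call $\phi$ \emph{$\sigma$-weakly convex} if $\phi+\frac\sigma2\|\cdot\|^2$ is convex, and \emph{$\sigma$-strongly convex} if $\phi-\frac\sigma2\|\cdot\|^2$ is convex. The \emph{recession function} $\phi^\infty$ of a proper lower semicontinuous convex function is the support function of $\dom\phi^*$. A sequence $(v_n)$ has \emph{finite length} if $\sum_n\|v_{n+1}-v_n\|<+\infty$.

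A set is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is. We use the following standard facts \cite{BCR,DM}.

\begin{proposition}\label{p:sa}
\begin{enumerate}
\item Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Every semialgebraic map has a semialgebraic right inverse on its image. The graph of a semialgebraic function lies in the zero set of a nonzero polynomial.
\item A semialgebraic subset of $\R$ is a finite union of points and intervals. The part of a planar semialgebraic set lying over a suitable half-line $(R_0,+\infty)$ is a finite union of graphs of semialgebraic functions and bands delimited by such graphs or by $\pm\infty$.
\item After finitely many points are removed from its domain, a semialgebraic function of one variable is $C^1$ and monotone on each remaining interval. The number of intervals is uniformly bounded in a semialgebraic family.
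\item Near $+\infty$, and also near $0^+$, a semialgebraic function $q$ has a convergent Puiseux expansion. In particular, it vanishes identically there or satisfies $q(r)\sim cr^j$ with $c\neq0$ and $j\in\mathbb Q$.
\end{enumerate}
\end{proposition}

If $q$ is semialgebraic and $q(r)=O(r^k)$ as $r\to+\infty$, then $q(r)=cr^k+q_1(r)$ with $q_1(r)=o(r^k)$ and $q_1'(r)=o(r^{k-1})$. Hence, uniformly for $\mu$ in a compact subset of $\R_{++}$,
\begin{equation}\label{eq:puiseux}
rq'(r)=kq(r)+o(r^k)\quad\text{and}\quad q(\mu r)=\mu^kq(r)+o(|\mu-1|r^k).
\end{equation}
Statements about derivatives along a semialgebraic curve are always understood to hold outside a finite set of parameter values.

\begin{lemma}\label{l:transfer}
Let $r,\phi\colon Z\to\R$ be semialgebraic. Suppose that $\limsup_{R\to+\infty}\phi(\zeta(R))\leq0$ for every semialgebraic curve $\zeta\colon(R_0,+\infty)\to Z$ with $r(\zeta(R))=R$. Then there is $\beta>0$ such that $\phi\leq r^{-\beta}$ wherever $r$ is large enough.
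\end{lemma}
\begin{proof}
We may assume that $r$ is unbounded above, so that it takes all large values. Let $q(R)$ be the supremum of $\min\{1,\phi_+\}$ on $\{r=R\}$. Select semialgebraically a point of this set where $\min\{1,\phi_+\}\geq q(R)/2$. The hypothesis gives $q(R)\to0$, and Proposition~\ref{p:sa}(iv) applies.
\end{proof}

The next lemma uses the familiar talweg argument behind the KL inequality; compare \cite{Kurdyka}.

\begin{lemma}\label{l:horn}
Let $\varrho,\phi\colon Z\to\R_{++}$ and $\Theta\colon Z\to\R^k$ be semialgebraic, with $\Theta$ bounded. Suppose that, for some $M>0$, one has $|\phi'|\leq M\phi\|\Theta'\|$ along every semialgebraic curve in $Z$ on which $\varrho$ is constant. Then:
\begin{enumerate}
\item $\phi$ is bounded away from $0$ on each level set of $\varrho$.
\item There are $C_1\geq1$ and a finite set $L\subset\mathbb Q$ such that every point with $\varrho\geq C_1$ satisfies $C_1^{-1}\leq\phi/\varrho^j\leq C_1$ for some $j\in L$.
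\item Every limit in $\R_{++}$ of $\phi$ along a sequence with $\varrho\to+\infty$ is at least $1/C_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S=(\varrho,\phi)(Z)\subseteq\R^2$ and let $\zeta\colon S\to Z$ be a semialgebraic right inverse of $(\varrho,\phi)$. The coordinates of $t\mapsto\Theta(\zeta(R,t))$ are bounded and have a number of monotone pieces that is bounded independently of $R$. For every interval $I$ with $\{R\}\times I\subseteq S$, it follows that
\[
\int_I\frac{dt}{t}\leq M\int_I\|\partial_t\Theta(\zeta(R,t))\|\,dt\leq C,
\]
with $C$ independent of $R$ and $I$. Thus $\inf I>0$ and $\sup I\leq \exp(C)\inf I$, which proves (i). Now decompose $S$ as in Proposition~\ref{p:sa}(ii). Applying Proposition~\ref{p:sa}(iv) to each graph and to the lower boundary of each band gives (ii). A limit in $\R_{++}$ is compatible only with $j=0$, which gives (iii).
\end{proof}

\section{The algorithm and its asymptotic analysis}\label{sec:main}

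The following hypotheses are in force whenever we speak of the BDR, unless stated otherwise.

\begin{assumption}[Standing assumptions]\label{a:standing}
\begin{enumerate}
\item $f\colon\R^d\to\R$ is differentiable and $\rho$-weakly convex, and $\nabla f$ is $\ell$-Lipschitz continuous, where $0\leq\rho\leq\ell$.
\item $g\colon\R^d\to\R$ is convex, $h\colon\R^d\to(-\infty,+\infty]$ is proper and lower semicontinuous, and each of $f$, $g$, $h$ is semialgebraic.
\item The parameters $\gamma,\tau\in\R_{++}$ and $\nu\in(0,2)$ satisfy $\gamma\ell<1$ and $2\gamma\rho<2-\nu$.
\item $h+\frac1{2\gamma'}\|\cdot\|^2$ is bounded below for some $\gamma'>\gamma$.
\end{enumerate}
\end{assumption}

\begin{algorithm}[BDR \cite{PDAS}]\label{algo}
Given $y_0,z_0,w_0\in\R^d$, compute for $n=0,1,\dots$
\begin{align*}
x_{n+1}&=\prox_{\gamma f}(y_n), & w_{n+1}&=\prox_{\frac1\tau g^*}\big(w_n+\tfrac1\tau z_n\big),\\
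z_{n+1}&\in\prox_{\gamma h}(2x_{n+1}-y_n+\gamma w_{n+1}), & y_{n+1}&=y_n+\nu(z_{n+1}-x_{n+1}).
\end{align*}
\end{algorithm}

\begin{remark}
\begin{enumerate}
\item The stepsize range is the one found in \cite{TP} for $g\equiv0$. It contains the range $2-\nu-\nu\gamma\rho-2\gamma^2\ell^2>0$ of \cite{PDAS}, because that inequality forces $\gamma\ell<1$ and its left-hand side is at most $(1+\gamma\rho)(2-\nu-2\gamma\rho)$.
\item Assumption~\ref{a:standing}(iv) makes the $z$-update well defined. It is automatic if $\mathbf F$ is bounded below, since then $h(x)\geq-\frac\ell2\|x\|^2-C(1+\|x\|)$.
\end{enumerate}
\end{remark}

For $n\in\mathbb N^*$, put $u_n=z_{n-1}-\tau(w_n-w_{n-1})$. The optimality conditions of the subproblems give $a_n\in\partial h(z_n)$ with
\begin{equation}\label{eq:opt}
y_{n-1}=x_n+\gamma\nabla f(x_n),\qquad w_n\in\partial g(u_n),\qquad y_n-y_{n-1}=\nu\gamma\big(w_n-\nabla f(x_n)-a_n\big).
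\end{equation}
Let $\mathcal F_n$ be the value at $\mathbf x_n=(x_n,y_n,z_n,w_n)$ of the Lyapunov function of \cite{PDAS},
\[
\mathcal F(x,y,z,w)=f(x)+h(z)+g^*(w)-\ip wz+\tfrac1{2\gamma}\|x-y\|^2-\tfrac1{2\gamma}\|y-z\|^2+\tfrac{1-\nu}{\gamma}\|x-z\|^2 .
\]
We substitute $y_n=x_n+\gamma\nabla f(x_n)+\nu(z_n-x_n)$, and then use $\gamma\ell<1$ and the Fenchel--Young inequality, to obtain
\begin{equation}\label{eq:Fn}
\mathcal F_n=f(x_n)+\ip{\nabla f(x_n)}{z_n-x_n}+\tfrac1{2\gamma}\|z_n-x_n\|^2+h(z_n)+g^*(w_n)-\ip{w_n}{z_n}\geq\mathbf F(z_n).
\end{equation}

We call a pair of semialgebraic functions $\varphi\colon\R^N\to(-\infty,+\infty]$ and $\psi\colon\R^N\to\R$ \emph{admissible} if
\begin{itemize}
\item $\varphi$ is proper, lower semicontinuous, and $1$-strongly convex;
\item $\psi$ is $\sigma$-weakly convex for some $\sigma\in[0,1)$, and $\psi\leq C(1+\|\cdot\|^2)$.
\end{itemize}
We set $E=\varphi-\psi$. A \emph{DCA sequence} is a sequence $(v_n)_{n\in\mathbb N^*}$ in $\dom\varphi$ for which there exist $s_n\in\partial\psi(v_n)\cap\partial\varphi(v_{n+1})$. The DCA with a weakly convex second component is also considered in \cite{RPG}. The following lemma is related to the interpretation of DR splitting as a variable metric gradient method on an envelope \cite{PSB}.

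\begin{lemma}[The BDR is a DCA]\label{l:lift}
Set $\xi=(\frac12\|\cdot\|^2-\gamma f)^*$, $\chi=(\frac12\|\cdot\|^2+\gamma h)^*$, and
\begin{align*}
\varphi(q,w)&=\tfrac1{\nu\gamma}\big(2\xi(q)-\tfrac12\|q\|^2\big)+\tfrac\tau2\|w\|^2+g^*(w),\\
\psi(q,w)&=\tfrac1{\nu\gamma}\big((2-\nu)\xi(q)-\tfrac12\|q\|^2\big)+\tfrac\tau2\|w\|^2+\tfrac1\gamma\chi(q+\gamma w).
\end{align*}
After $q$ and $w$ are rescaled by positive constants, the pair $(\varphi,\psi)$ is admissible. With $q_n=2x_n-y_{n-1}$, the points $v_n=(q_n,w_n)$ form a DCA sequence, and $E(v_n)=\mathcal F_n$. Moreover, $\nabla\xi$ is Lipschitz continuous and $x_n=\nabla\xi(q_n)$.
\end{lemma}
\begin{proof}
The function $\frac12\|\cdot\|^2-\gamma f$ is $(1-\gamma\ell)$-strongly convex with a $(1+\gamma\rho)$-Lipschitz continuous gradient. Hence $\xi$ is $(1+\gamma\rho)^{-1}$-strongly convex, and $\nabla\xi=(\operatorname{Id}-\gamma\nabla f)^{-1}$ is Lipschitz continuous. By Assumption~\ref{a:standing}(iv), the convex function $\chi$ is finite and at most $C(1+\|\cdot\|^2)$. Put
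\[
\alpha=\frac{1-\gamma\rho}{\nu\gamma(1+\gamma\rho)}>0\quad\text{and}\quad\sigma=\Big(\frac{\nu}{1-\gamma\rho}-1\Big)_+<1.
\]
The first term of $\varphi$ is $\alpha$-strongly convex in $q$, and the first term of $\psi$ is $\sigma\alpha$-weakly convex. The pair is therefore admissible in the variables $(\sqrt\alpha\,q,\sqrt\tau\,w)$. A linear change of variables preserves DCA sequences, so we may check the rest in the original variables.

By \eqref{eq:opt}, $q_n=x_n-\gamma\nabla f(x_n)$, so $x_n=\nabla\xi(q_n)$ and $y_{n-1}=2\nabla\xi(q_n)-q_n$. The point $z_n$ attains the supremum defining $\chi(q_n+\gamma w_n)$, so $z_n\in\partial\chi(q_n+\gamma w_n)$. Let
\[
s_n=\big(\tfrac1{\nu\gamma}y_n,\ z_n+\tau w_n\big).
\]
The $y$-update gives $s_n\in\partial\psi(v_n)$, and $u_{n+1}\in\partial g^*(w_{n+1})$ gives $s_n\in\partial\varphi(v_{n+1})$. Finally, $E(v_n)=\frac1\gamma\xi(q_n)-\frac1\gamma\chi(q_n+\gamma w_n)+g^*(w_n)$. Evaluating $\xi$ and $\chi$ at their maximizers $x_n$ and $z_n$ gives the expression in \eqref{eq:Fn}.
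\end{proof}

We now fix an arbitrary admissible pair and study the semialgebraic set of its steps,
\[
\mathcal Z=\{\zeta=(v,s,v^+):\ v\in\dom\varphi,\ s\in\partial\psi(v)\cap\partial\varphi(v^+)\}.
\]
Weak convexity and quadratic growth of $\psi$, together with strong convexity of $\varphi$, give
\begin{equation}\label{eq:growth}
|\psi(v)|\leq C(1+\|v\|^2),\qquad \varphi(v)\geq\tfrac14\|v\|^2-C,\qquad \|s\|+\|v^+\|\leq C(1+\|v\|)\quad\text{on }\mathcal Z.
\end{equation}
On $\mathcal Z$, define
\[
\Delta=v^+-v,\qquad K=\ip sv-\psi(v),\qquad E^\circ=\varphi(v^+)-\psi(v)-\ip s\Delta,\qquad V=E^\circ+\tfrac{1+\sigma}4\|\Delta\|^2 .
\]
For convex $\psi$, we have $K=\psi^*(s)$, and $E^\circ=\psi^*(s)-\varphi^*(s)$ is Toland's dual objective \cite{Toland}. The subgradient inequalities give $E(v^+)-\frac\sigma2\|\Delta\|^2\leq E^\circ\leq E(v)-\frac12\|\Delta\|^2$. With $c_0=(1-\sigma)/4$, this reads
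\begin{equation}\label{eq:descent}
E(v^+)+c_0\|\Delta\|^2\leq V\leq E(v)-c_0\|\Delta\|^2 .
\end{equation}
Along a semialgebraic curve in $\mathcal Z$, the same inequalities, applied to left and right difference quotients, give $(\psi(v))'=\ip s{v'}$ and $(\varphi(v^+))'=\ip s{(v^+)'}$. Therefore
\begin{equation}\label{eq:chain}
(\psi(v))'=\ip s{v'},\qquad K'=\ip{s'}v,\qquad (E^\circ)'=-\ip{s'}\Delta,\qquad |V'|\leq C\|\Delta\|\,\|\zeta'\|.
\end{equation}
For a DCA sequence, a subscript $n$ denotes evaluation at $\zeta_n=(v_n,s_n,v_{n+1})$. We let $E_*$ be the limit of the nonincreasing sequence $(E(v_n))$ if it is finite, and $E_*=0$ otherwise.

\begin{lemma}[Order of growth]\label{l:order}
Let $(v_n)$ be a DCA sequence of infinite length. Then $\|v_n\|\to+\infty$, and there is a rational $\kappa\leq2$, $\kappa\neq0$, such that, for large $n$,
\[
\|v_{n+1}\|\asymp\|v_n\|\quad\text{and}\quad-\kappa\,(E(v_n)-E_*)\asymp\|v_n\|^\kappa .
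\]
The pair $(E_*,\kappa)$ belongs to a finite set that depends only on $(\varphi,\psi)$.
\end{lemma}
\begin{proof}
Subtracting $E_*$ from $\varphi$, we assume that $E_*=0$. Put $R_n=1+\|v_n\|$. By \eqref{eq:growth} and \eqref{eq:descent}, $R_{n+1}\leq CR_n$ and $c_0\|\Delta_n\|^2\leq E(v_1)-E(v_{n+1})\leq CR_{n+1}^2$. Hence $R_{n+1}\asymp R_n$. Also,
\begin{equation}\label{eq:Vdesc}
V_n-V_{n+1}\geq c_0\|\Delta_n\|^2 .
\end{equation}
Either $V_n\to-\infty$, and we set $Y_n=-V_n$; or $V_n\to0$, and we set $Y_n=1/V_n$. In the second case $V_n>0$, since otherwise $(v_n)$ would be eventually constant. In both cases, $Y_n$ is nondecreasing and tends to $+\infty$.

\emph{Step 1: $Y_n\leq CR_n^m$ for some $m>0$, and hence $R_n\to+\infty$.} In the first case, $m=2$ works because $V_n\geq E(v_{n+1})\geq-CR_n^2$. For the second case, define, for $R\geq1$ and $t>0$,
\[
\Gamma(R,t)=\min\big\{1,\ \inf\{\|\Delta\|:\ \zeta\in\mathcal Z,\ 1+\|v\|\leq R,\ V=t\}\big\}.
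\]
Fix $R$ and $M>0$. By \eqref{eq:chain}, Lemma~\ref{l:horn}(i) applies to $\{1+\|v\|\leq R,\ V>0,\ \|\Delta\|\leq MV\}$ with $\varrho\equiv1$, $\phi=V$, and $\Theta=\zeta$. So $V$ is bounded away from $0$ on this set. As $M$ is arbitrary, $\Gamma(R,t)/t\to+\infty$ as $t\downarrow0$. Thus $\Gamma(R,t)\sim c_Rt^{\theta_R}$ with a rational $\theta_R\in[0,1)$.

Let $Q(R,t,y)$ be a nonzero polynomial, of degree $k$, that vanishes on the graph of $\Gamma$. For large $R$, the polynomial $Q(R,\cdot,\cdot)$ is nonzero, so two of its monomials have the same order in $t$ along $y=\Gamma(R,t)$. The denominator of $\theta_R$ is therefore at most $k$, and $\theta_R\leq1-1/k$. Fix a rational $\theta\in(1-1/k,1)$. For large $R$, the largest $t_0\leq1$ such that $\Gamma(R,t)\geq t^\theta$ on $(0,t_0)$ is a positive semialgebraic function of $R$. Hence there are $m>0$ and $R_0\geq1$ such that
\[
\|\Delta\|\geq V^\theta\quad\text{whenever } R\geq R_0,\ 1+\|v\|\leq R,\ \text{and}\ 0<V<R^{-m}.
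\]
Take $n$ so large that $V_n^{1-\theta}\leq(1-\theta)c_0$, put $R=R_n+R_0$, and suppose that $V_n<R^{-m}$. For each $i\geq n$ with $R_i\leq R$, concavity and \eqref{eq:Vdesc} give
\[
V_i^{1-\theta}-V_{i+1}^{1-\theta}\geq(1-\theta)c_0V_i^{-\theta}\|\Delta_i\|^2\geq(1-\theta)c_0\|\Delta_i\|.
\]
By induction, $R_i\leq R_n+1\leq R$ for all $i\geq n$ and $\sum_{i\geq n}\|\Delta_i\|\leq1$, a contradiction. So $V_n\geq(R_n+R_0)^{-m}$ for all large $n$.

\emph{Step 2: the exponent.} By \eqref{eq:growth}, $\|\Delta\|/(1+\|v\|)$ is bounded on $\mathcal Z$. Choose $M$ such that $1+c_0Mt\geq(1+t)^{m+1}$ for all values $t$ of this ratio. Call $n$ \emph{fast} if $R_n\|\Delta_n\|>M|V_n|$, and \emph{slow} otherwise. For a large fast index, \eqref{eq:Vdesc} gives, in both cases,
\[
\frac{Y_{n+1}}{Y_n}\geq1+\frac{V_n-V_{n+1}}{|V_n|}\geq1+c_0M\frac{\|\Delta_n\|}{R_n}\geq\Big(1+\frac{\|\Delta_n\|}{R_n}\Big)^{m+1}.
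\]
Consequently,
\begin{equation}\label{eq:fast}
Y_{n+1}/R_{n+1}^{\,j}\geq Y_n/R_n^{\,j}\quad\text{for all } j\in[0,m+1]\text{ and all large fast } n.
\end{equation}
Taking $j=m+1$ and using Step~1, we see that there are infinitely many slow indices. Apply Lemma~\ref{l:horn}(ii) to $\{V\neq0,\ (1+\|v\|)\|\Delta\|\leq M|V|\}$ with $\varrho=1+\|v\|$, $\phi=|V|$, and $\Theta=\zeta/\varrho$. Each large slow index then satisfies $C_1^{-1}\leq Y_n/R_n^{\,j_n}\leq C_1$, with $j_n$ in a fixed finite set of rationals. Let $j$ be the largest value that $j_n$ takes infinitely often. Then $0<j\leq m$. Put $T_n=Y_n/R_n^{\,j}$.

Applying \eqref{eq:fast} up to the next slow index gives $T_n\leq C_1$ for all large $n$. For a lower bound, note that $T_{n+1}\geq T_n/C_2$ for some $C_2\geq1$. The inequality $T_n\geq1/(C_1C_2)$ holds at every slow index with $j_n=j$. We claim that, for large $n$, it passes from $n$ to $n+1$. If $n$ is fast, this follows from \eqref{eq:fast}. If $n$ is slow, the inequality excludes $j_n<j$ because $R_n\to+\infty$, so $T_n\geq1/C_1$ and $T_{n+1}\geq1/(C_1C_2)$.

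Thus $Y_n\asymp R_n^{\,j}$. Set $\kappa=j$ in the first case and $\kappa=-j$ in the second. Since $V_n\leq E(v_n)\leq V_{n-1}$, the asserted estimate follows.

\emph{Step 3: finiteness.} Return to the original $\varphi$. Let $\Sigma$ be the semialgebraic set of finite limits of $V$ along sequences in $\mathcal Z$ with $\|v\|\to+\infty$ and $\|v\|\|\Delta\|\to0$. For $a\in\R$, apply Lemma~\ref{l:horn}(iii) to the set in Step~2 with $V-a$ in place of $V$. It shows that $a$ is not an accumulation point of $\Sigma$. So $\Sigma$ is finite, and the slow indices show that $E_*\in\Sigma\cup\{0\}$. Once $E_*$ and the case are fixed, the numbers $m$ and $M$ and the set of possible exponents do not depend on the sequence.
\end{proof}

Next, fix a rational $\kappa\leq2$, $\kappa\neq0$, and a number $B>1$. For $\zeta\in\mathcal Z$ with $\varphi(v)\geq1$ and $\varphi(v^+)\geq1$, put
\[
r=\sqrt{\varphi(v)},\qquad \mu=\frac{\sqrt{\varphi(v^+)}}r,\qquad G=\frac{E(v)}{r^\kappa},\qquad G^+=\frac{E(v^+)}{(\mu r)^\kappa}.
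\]
Let $\mathcal W_B$ be the semialgebraic set of those $\zeta$ for which $\mu$, $-\kappa G$, and $-\kappa G^+$ lie in $[1/B,B]$. By \eqref{eq:growth} and \eqref{eq:descent},
\begin{equation}\label{eq:W}
\|\zeta\|\leq Cr\quad\text{and}\quad\|\Delta\|^2+|E^\circ|\leq Cr^\kappa\quad\text{on }\mathcal W_B.
\end{equation}
We measure the radial motion, the angular motion, and the decrease of $G$ in the unit $\eps=r^{\kappa-2}\leq1$:
\[
U=\frac{\mu-1}\eps,\qquad P=\frac{\|v^+-\mu v\|}{\eps r},\qquad\delta=\frac{G-G^+}\eps .
\]
We also set $G^\circ=E^\circ/K^{\kappa/2}$ where $K>0$, and $e=(\delta_++r^{-\beta})^{1/2}$ for a parameter $\beta>0$.

\begin{lemma}[One-step estimates]\label{l:step}
For every sufficiently small $\beta>0$, the following hold at all points of $\mathcal W_B$ where $r$ is large enough:
\begin{enumerate}
\item $\delta\geq-r^{-2\beta}$.
\item $P+|U+\kappa G/2|\leq Ce$.
\item If $\delta\leq1$, then $K\asymp r^2$ and $|G^\circ-G|\leq Ce^2$.
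\end{enumerate}
\end{lemma}
\begin{proof}
Consider a semialgebraic curve $\zeta(r)$ in $\mathcal W_B$, parametrized by $r\to+\infty$. Below, the $o(\cdot)$ terms may depend on the curve, but $C$ and the constants in $O(\cdot)$ do not. We use the point of the same curve at the parameter $\mu r$, and set
\[
\tilde v=v(\mu r),\qquad\tilde s=s(\mu r)\in\partial\psi(\tilde v),\qquad\eta=v^+-\tilde v,\qquad D=\frac{\ip s\eta}{(\eps r)^2}.
\]
Note that $r^\kappa=\eps r^2$. By \eqref{eq:puiseux},
\begin{equation}\label{eq:tilde}
\tilde v=\mu v+o(|U|\eps r),\qquad\tilde s=\mu s+o(|U|\eps r),\qquad E(\tilde v)=\mu^\kappa E(v)+o(|U|\eps^2r^2).
\end{equation}
Since $\varphi(\tilde v)=\mu^2r^2=\varphi(v^+)$ and $s\in\partial\varphi(v^+)$, strong convexity gives $\ip s\eta\geq\frac12\|\eta\|^2$. Hence $D\geq0$ and
\begin{equation}\label{eq:eta}
\|\eta\|\leq\eps r\sqrt{2D},\qquad P\leq\sqrt{2D}+o(|U|),\qquad\|\Delta\|=O\big(\eps r(\sqrt D+|U|)\big).
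\end{equation}
Also, $\eps^2D=O(1)$ by \eqref{eq:W}, and so $\eps D=O(\sqrt D)$.

\emph{Radial motion.} Combining \eqref{eq:puiseux}, \eqref{eq:chain}, and \eqref{eq:W} gives two approximate Euler identities,
\begin{equation}\label{eq:euler}
\ip sv=2\psi(v)+o(r^2)\quad\text{and}\quad\ip s\Delta=-\kappa E^\circ+o(r^\kappa+r\|\Delta\|).
\end{equation}
Let $S=\ip s\Delta/r^\kappa$. We have $\psi(v)=r^2(1-\eps G)$ and $\Delta=\eta+\tilde v-v$. The first identity, \eqref{eq:tilde}, and the definition of $E^\circ$ yield
\begin{equation}\label{eq:S}
S=\eps D+2U(1-\eps G)+o(|U|)\quad\text{and}\quad E^\circ/r^\kappa=G+(\mu+1)U-S.
\end{equation}
Substituting these into the second identity, we obtain
\[
\kappa G+U\big[\kappa(\mu+1)-2(\kappa-1)(1-\eps G)\big]=(\kappa-1)\eps D+o(1+\sqrt D+|U|).
\]
If $\kappa=2$, then $\eps=1$ and $U=\mu-1$, and the left-hand side equals $\mu(2G+2U)$. If $\kappa<2$, then $\eps\to0$. In this case also $\mu\to1$, because $(\mu^2-1)r^2=E^\circ-E(v)+\ip s\Delta=o(r^2)$ by \eqref{eq:W}, so the bracket tends to $2$. In both cases,
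\begin{equation}\label{eq:radial}
\mu(\kappa G+2U)=(\kappa-1)\eps D+o(1+\sqrt D+|U|).
\end{equation}
It follows first that $|U|=O(1+\sqrt D)$ and then, with \eqref{eq:eta}, that
\begin{equation}\label{eq:PU}
P+|U+\kappa G/2|\leq C\sqrt D+o(1).
\end{equation}
Moreover, $\liminf\mu\geq1$. This is already known for $\kappa<2$. For $\kappa=2$, the quantities $U$ and $D$ are bounded, and \eqref{eq:radial} gives $U\geq-G-o(1)>0$.

\emph{Decrease of $G$.} By the weak convexity of $\psi$, \eqref{eq:tilde}, and \eqref{eq:eta},
\[
E(\tilde v)-E(v^+)=\psi(v^+)-\psi(\tilde v)\geq\ip{\tilde s}\eta-\tfrac\sigma2\|\eta\|^2\geq(\eps r)^2\big[(\mu-\sigma)D-o(|U|\sqrt D)\big].
\]
Since $\mu^\kappa E(v)-E(v^+)=\mu^\kappa(\eps r)^2\delta$, the last relation in \eqref{eq:tilde} gives
\[
\mu^\kappa\delta\geq(\mu-\sigma)D-o(1+D)\geq\tfrac{1-\sigma}2D-o(1).
\]
Therefore
\begin{equation}\label{eq:Ddelta}
\delta\geq-o(1)\quad\text{and}\quad D\leq C\delta_++o(1).
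\end{equation}

\emph{The dual quotient.} Suppose that $\delta\leq1$ along the curve, so that $D$ and $U$ are bounded. By \eqref{eq:euler}, $K=r^2(1-\eps G+o(1))$, so $1-o(1)\leq K/r^2\leq C$. If $\kappa<2$, then $K\sim r^2$, and \eqref{eq:S} gives $E^\circ/r^\kappa=G+o(1)$. If $\kappa=2$, then \eqref{eq:radial} gives $U=-G+O(D)+o(1)$, and \eqref{eq:euler} and \eqref{eq:S} give
\[
E^\circ/r^2=-S/2+o(1)=G(1-G)+O(D)+o(1).
\]
In both cases, $|G^\circ-G|\leq CD+o(1)$.

Insert \eqref{eq:Ddelta} into this estimate and into \eqref{eq:PU}. The resulting inequalities involve only semialgebraic functions of $\zeta$, and their constants are independent of the curve. The same is true of the lower bounds on $\delta$ and $K/r^2$. By Lemma~\ref{l:transfer}, they hold throughout $\mathcal W_B$, or $\mathcal W_B\cap\{\delta\leq1\}$, for large $r$, with each $o(1)$ replaced by $r^{-\beta_0}$ for some $\beta_0>0$. Any $\beta\leq\beta_0/2$ works.
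\end{proof}

\begin{lemma}[A KL inequality at infinity]\label{l:KL}
For each $a\in\R$, there are $\theta\in[1/2,1)$ and $t_1>0$ such that, for every sufficiently small $\beta>0$, one has $|G-a|^\theta\leq Ce$ at all points of $\mathcal W_B$ where $|G-a|\leq t_1$ and $r$ is large enough.
\end{lemma}
\begin{proof}
Let $\mathcal W'=\mathcal W_B\cap\{\delta\leq1,\ r\geq r_0\}$, with $r_0$ so large that Lemma~\ref{l:step} applies. The functions $\phi=|G^\circ-a|$, $P$, and $\Theta=s/\sqrt K$ are bounded on $\mathcal W'$. Along a semialgebraic curve in $\mathcal W'$ with $K$ constant, \eqref{eq:chain} gives $\ip{s'}v=0$, and hence $(E^\circ)'=-\ip{s'}{v^+-\mu v}$. Thus
\[
|\phi'|\leq K^{-\kappa/2}r^{\kappa-1}P\|s'\|\leq CP\|\Theta'\|.
\]
Let $\Lambda\subset\R_+^2$ be the semialgebraic set of limits of $(\phi,P)$ along sequences in $\mathcal W'$ with $r\to+\infty$. For each $M>0$, apply Lemma~\ref{l:horn}(iii) to $\mathcal W'\cap\{\phi>0,\ P\leq M\phi\}$ with $\varrho=K$. It shows that $t'\geq Mt$ for all $(t,t')\in\Lambda$ with $t$ small enough. So $\min\{1,\inf\{t':(t,t')\in\Lambda\}\}/t\to+\infty$ as $t\downarrow0$. By Proposition~\ref{p:sa}(iv), there are a rational $\theta\in[1/2,1)$ and $t_1>0$ such that $t'\geq t^\theta$ for all $(t,t')\in\Lambda$ with $t\leq2t_1$.

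Lemma~\ref{l:transfer}, applied to $\phi^\theta-P$, and Lemma~\ref{l:step}(ii) now give $\phi^\theta\leq Ce$ on $\mathcal W'\cap\{\phi\leq2t_1\}$, for small $\beta$ and large $r$. Let $|G-a|\leq t_1$. If $e$ is below a suitable constant, then $\delta\leq1$ and $|G^\circ-G|\leq Ce^2\leq t_1$, so $|G-a|^\theta\leq\phi^\theta+Ce^{2\theta}\leq Ce$. If $e$ is above that constant, the inequality is immediate.
\end{proof}

\begin{theorem}[Escape laws for the DCA]\label{t:dca}
Let $(v_n)$ be a DCA sequence for an admissible pair $(\varphi,\psi)$. Then exactly one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $(v_n)$ has finite length.
\item There are a rational $p\in\R_{++}\setminus\{1/2\}$, a vector $\overline v\neq0$, and $c>0$ such that $v_n/n^p\to\overline v$ and $E(v_n)-E_*\sim c(1-2p)n^{2p-1}$.
\item There are $\overline\mu>1$, a vector $\overline v\neq0$, and $c>0$ such that $v_n/\overline\mu^{\,n}\to\overline v$ and $E(v_n)\sim-c\,\overline\mu^{\,2n}$.
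\end{enumerate}
In cases \textup{(b)} and \textup{(c)}, a tail of $(v_n/\|v_n\|)$ has finite length. The triple $(p,E_*,c)$ in \textup{(b)} and the number $\overline\mu$ in \textup{(c)} belong to finite sets that depend only on $(\varphi,\psi)$.
\end{theorem}
\begin{proof}
The alternatives exclude one another. Suppose that (a) fails, normalize $E_*=0$, and take $\kappa$ from Lemma~\ref{l:order}. Since $\varphi(v_n)\leq E(v_1)+\psi(v_n)$, \eqref{eq:growth} gives $r_n\asymp\|v_n\|$. Hence, for some $B$, we have $\zeta_n\in\mathcal W_B$ for all large $n$. We consider only large $n$ from now on.

Take a small $\beta>0$ and set $H_n=G_n+r_n^{-\beta}$. By the mean value theorem, $1-\mu_n^{-\beta}$ equals $\eps_nU_n$ times a factor lying between two positive constants. By Lemma~\ref{l:step}(ii), $U_n\geq\frac1{2B}-Ce_n$. Together with Lemma~\ref{l:step}(i), this gives constants $c_1,c_2>0$ such that
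\begin{equation}\label{eq:H}
\frac{H_n-H_{n+1}}{\eps_n}\geq(\delta_n)_+-r_n^{-2\beta}+r_n^{-\beta}(c_1-Ce_n)\geq c_2e_n^2 .
\end{equation}
The last step uses $r_n^{-2\beta}+r_n^{-\beta}e_n\leq2r_n^{-\beta/2}e_n^2$. So the bounded sequence $(H_n)$ decreases strictly to a limit $\overline G$. We have $G_n\to\overline G$ and $-\kappa\overline G>0$.

The limit $\overline G$ does not depend on $\beta$, so we may take $\beta$ small enough for Lemma~\ref{l:KL} with $a=\overline G$. Since $\theta\geq1/2$, we get $(H_n-\overline G)^\theta\leq Ce_n$. By concavity and \eqref{eq:H},
\[
(H_n-\overline G)^{1-\theta}-(H_{n+1}-\overline G)^{1-\theta}\geq\eps_ne_n/C.
\]
Summing yields
\begin{equation}\label{eq:sum}
\sum_n\eps_ne_n<+\infty .
\end{equation}
Now $\|v_{n+1}/r_{n+1}-v_n/r_n\|=\eps_nP_n/\mu_n\leq C\eps_ne_n$. Thus $(v_n/r_n)$ has finite length, and its limit is nonzero because $r_n\asymp\|v_n\|$. It follows that $(v_n/\|v_n\|)$ has finite length too.

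To find the growth of $r_n$, put $b=-\kappa\overline G/2>0$. Lemmas~\ref{l:step}(ii) and~\ref{l:KL} give $U_n=b+O(e_n)$, so
\[
r_{n+1}/r_n=(1+b\eps_n)\big(1+O(\eps_ne_n)\big).
\]
By \eqref{eq:sum}, there are positive numbers $\Pi_n\to\Pi\in\R_{++}$ such that $\hat r_n=r_n/\Pi_n$ satisfies $\hat r_{n+1}=(1+b\eps_n)\hat r_n$. If $\kappa=2$, then $\eps_n=1$, and $r_n/\overline\mu^{\,n}$ has a positive limit for $\overline\mu=1+b$. If $\kappa<2$, then
\[
\hat r_{n+1}^{\,2-\kappa}-\hat r_n^{\,2-\kappa}=\frac{(1+b\eps_n)^{2-\kappa}-1}{\eps_n\Pi_n^{2-\kappa}}\to\frac{(2-\kappa)b}{\Pi^{2-\kappa}},
\]
so $r_n\sim(bn/p)^p$ with $p=1/(2-\kappa)\neq1/2$. Since $E(v_n)\sim\overline Gr_n^\kappa$, we obtain (c) in the first case and, using $\kappa p=2p-1$, (b) in the second.

By Lemma~\ref{l:order}, it remains to show that $\overline G$ takes finitely many values for each $(E_*,\kappa)$. Let $\Sigma_B$ be the set of limits of $G$ along sequences in $\mathcal W_B$ with $r\to+\infty$ and $\delta_+\to0$. By Lemma~\ref{l:KL}, it has no accumulation point. These sets increase with $B$, so their union is countable. The union is also semialgebraic, hence finite. It contains $\overline G$, because $\sum_n\eps_n=+\infty$ and \eqref{eq:sum} force $\liminf e_n=0$.
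\end{proof}

We can now answer the question posed in the introduction. Let $\mathcal F_*=\lim\mathcal F_n$ if this limit is finite, and $\mathcal F_*=0$ otherwise.

\begin{theorem}[Escape laws for the BDR]\label{t:bdr}
Suppose that Assumption~\ref{a:standing} holds, and let $\mathbf x_n=(x_n,y_n,z_n,w_n)$ be generated by Algorithm~\ref{algo}. Then exactly one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $(\mathbf x_n)$ has finite length, and its limit $(x^*,y^*,z^*,w^*)$ satisfies $x^*=z^*$ and $0\in\nabla f(z^*)+\partial h(z^*)-\partial g(z^*)$.
\item For some rational $p\in\R_{++}\setminus\{1/2\}$ and some $c>0$,
\[
\mathbf x_n/n^p\to(\overline x,\overline y,\overline z,\overline w)\neq0,\qquad\overline x=\overline z,\qquad\mathcal F_n-\mathcal F_*\sim c(1-2p)n^{2p-1}.
\]
\item For some $\overline\mu>1$ and some $c>0$,
\[
\mathbf x_n/\overline\mu^{\,n}\to(\overline x,\overline y,\overline z,\overline w)\neq0,\qquad\mathcal F_n\sim-c\,\overline\mu^{\,2n}.
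\]
\end{enumerate}
The triple $(p,\mathcal F_*,c)$ in \textup{(b)} and the number $\overline\mu$ in \textup{(c)} belong to finite sets that depend only on $f,g,h,\gamma,\tau,\nu$. If $g\leq C(1+\|\cdot\|^2)$, then $\overline z\neq0$ in \textup{(b)} and \textup{(c)}.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{t:dca} to the sequence $(q_n,w_n)$ of Lemma~\ref{l:lift}. The other variables are
\begin{equation}\label{eq:recover}
x_n=\nabla\xi(q_n),\qquad y_{n-1}=2x_n-q_n,\qquad z_n=x_n+\tfrac1\nu(y_n-y_{n-1}).
\end{equation}
If $(q_n,w_n)$ has finite length, then so does $(\mathbf x_n)$, and $x^*=z^*=\lim u_n$. The maps $\partial g$ and $\prox_{\gamma h}$ have closed graphs. Hence $w^*\in\partial g(z^*)$ and $z^*\in\prox_{\gamma h}(z^*-\gamma\nabla f(z^*)+\gamma w^*)$, which gives (a).

Otherwise, $(q_n,w_n)/\omega_n\to(\overline q,\overline w)\neq0$, where $\omega_n=n^p$ or $\omega_n=\overline\mu^{\,n}$. In the first case, set $\overline\mu=1$. The map $t\mapsto\nabla\xi(t\overline q)/t$ is semialgebraic and bounded on $[1,+\infty)$, so it has a limit $\overline x$. Since $\nabla\xi$ is Lipschitz continuous, $x_n/\omega_n\to\overline x$. From $x_n-q_n=\gamma\nabla f(x_n)$, we get $\|\overline x-\overline q\|\leq\gamma\ell\|\overline x\|$. By \eqref{eq:recover}, $y_n/\omega_n$ converges and
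\[
z_n/\omega_n\to\overline z=\overline x+\tfrac{\overline\mu-1}\nu(2\overline x-\overline q),\quad\text{so that}\quad\ip{\overline z}{\overline x}\geq\|\overline x\|^2 .
\]
Hence $\overline z=0$ implies $\overline x=\overline q=0$ and $\overline w\neq0$. This proves (b) or (c).

Finally, suppose that $g\leq C(1+\|\cdot\|^2)$ and $\overline z=0$. Then $\ip{w_n}{u_n}/\omega_n^2\to-\tau(1-1/\overline\mu)\|\overline w\|^2\leq0$. On the other hand,
\[
\ip{w_n}{u_n}=g^*(w_n)+g(u_n)\geq\|w_n\|^2/C-C(1+\|u_n\|).
\]
Dividing by $\omega_n^2$ gives $\overline w=0$, a contradiction.
\end{proof}

The next result contains a DC counterpart of Pazy's theorem. The asymptotic velocity is a critical point of a DC program built from recession functions.

\begin{theorem}[Asymptotic velocity]\label{t:velocity}
In the setting of Theorem~\ref{t:bdr}, the following hold:
\begin{enumerate}
\item Either $\|\mathbf x_n\|/\sqrt n\to0$ and $\mathbf x_{n+1}-\mathbf x_n\to0$, or $\|\mathbf x_n\|/\sqrt n\to+\infty$ and $\mathbf F(z_n)\to-\infty$.
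\item If $\mathbf F\geq-C(1+\|\cdot\|)$, then either \textup{(a)} holds or \textup{(b)} holds with $p\leq1$. In particular, $x_n/n$ and $z_n/n$ have a common limit $\hat z$.
\item If $f$ and $h$ are convex and $g$ is Lipschitz continuous, then $\hat z$ exists and
\[
0\in\frac{\hat z}{\nu\gamma}+\partial(f+h)^\infty(\hat z)-\partial g^\infty(\hat z),\qquad(f+h)^\infty(\hat z)-g^\infty(\hat z)=-\frac{\|\hat z\|^2}{\nu\gamma}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i): In case (a), and in case (b) with $p<1/2$, the sequence $(\mathcal F_n)$ converges, so the steps tend to $0$ by \eqref{eq:descent} and \eqref{eq:recover}. In the other cases, $\mathbf F(z_n)\leq\mathcal F_n\to-\infty$.

(ii): By \eqref{eq:Fn}, $\mathcal F_n\geq-C(1+\|z_n\|)$. This excludes (c), and it forces $2p-1\leq p$ in (b).

(iii): Put $\phi=f+h$ and $d_n=\|z_n-x_n\|$. Since $f$ and $h$ have affine minorants, (ii) applies. Thus $\mathcal F_n\geq-Cn$, and \eqref{eq:descent} and \eqref{eq:recover} give $\sum_{i\leq n}d_i^2=O(n)$. From $\mathbf F(z_n)\leq\mathcal F_1$, we get $f(z_n)\leq Cn$, so
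\[
\|\nabla f(z_n)-\nabla f(0)\|^2\leq2\ell\big(f(z_n)-f(0)-\ip{\nabla f(0)}{z_n}\big)=O(n).
\]
Hence $\nabla f(x_n)/n\to0$, and $y_n/n\to\hat z$ by \eqref{eq:opt}.

The sequence $(w_n)$ is bounded. Let $\hat w$ be the limit of a subsequence of its Ces\`aro means. By \eqref{eq:opt}, the corresponding means of $c_n:=\nabla f(x_n)+a_n$ tend to $\hat c=\hat w-\hat z/(\nu\gamma)$, and $\|c_n\|\leq C(1+d_n)$. Convexity and the descent lemma give
\[
\phi(x)\geq\phi(z_n)+\ip{c_n}{x-z_n}-\tfrac\ell2d_n^2\quad\text{for all }x\in\R^d.
\]
So $c_n\in\dom\phi^*$, and $\hat c$ lies in the closure of this convex set. Fixing $x\in\dom\phi$ and dividing by $n$ gives $\ip{c_n}{\hat z}\geq\phi(z_n)/n-o(1+d_n^2)$. The Fenchel--Young inequality gives $\liminf\phi(z_n)/n\geq\phi^\infty(\hat z)$. Averaging yields $\ip{\hat c}{\hat z}\geq\phi^\infty(\hat z)$, that is, $\hat c\in\partial\phi^\infty(\hat z)$.

Since $w_n\in\partial g(u_n)$ and $u_n/n\to\hat z$, the same argument gives $\hat w\in\partial g^\infty(\hat z)$. This proves the inclusion, and taking the inner product with $\hat z$ proves the identity.
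\end{proof}

When (b) holds with $\overline z\neq0$, we have $\|z_{n+1}-z_n\|/\|z_n\|\to0$. The relative stopping test of \cite[Section~4.1]{PDAS} is then eventually satisfied, even if $\mathbf F(z_n)\to-\infty$.

\section{Applications and examples}\label{sec:app}

In the first two subsections, $f(x)=\frac12\|Ax-b\|^2$ with arbitrary $A\in\R^{m\times d}$ and $b\in\R^m$. The parameters satisfy $\gamma\|A\|^2<1$, $\tau>0$, and $\nu\in(0,2)$. Since $\nabla f$ is orthogonal to $\ker A$, \eqref{eq:opt} gives
\begin{equation}\label{eq:kernel}
\ip{x_{n+1}-x_n}{z}=\nu\gamma\ip{w_n-a_n}{z}\quad\text{for all }z\in\ker A .
\end{equation}

\subsection{Sparse recovery with noncoercive penalties}

Once a divergent sequence is known to have a direction, divergence can be ruled out by testing against that single direction.

\begin{proposition}
Let $\lambda\geq0$ and $h(x)=\lambda\|x\|_1+\sum_{i=1}^d\phi(|x_i|)$, where $\phi\colon\R_+\to\R_+$ is nondecreasing, lower semicontinuous, and semialgebraic. Let $g$ be convex, semialgebraic, and $\lambda$-Lipschitz continuous with respect to $\|\cdot\|_1$. Then every BDR sequence has finite length, and $(z_n)$ converges to a critical point of \eqref{eq:P}.
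\end{proposition}
\begin{proof}
We have $\mathbf F\geq f-g(0)$, so $(Az_n)$ is bounded by \eqref{eq:Fn}. If Theorem~\ref{t:bdr}(a) fails, then (b) holds with $0\neq\overline z\in\ker A$. If $\overline z_i>0$, then $z_{n,i}\to+\infty$. As $\phi$ is $C^1$ at large arguments, eventually $a_{n,i}\geq\lambda\geq w_{n,i}$. In the same way, $a_{n,i}\leq-\lambda\leq w_{n,i}$ eventually if $\overline z_i<0$. By \eqref{eq:kernel}, $\ip{x_n}{\overline z}$ is eventually nonincreasing. This contradicts $\ip{x_n}{\overline z}\sim n^p\|\overline z\|^2$.
\end{proof}

The proposition covers the $\ell_0$ and capped-$\ell_1$ penalties, with $\lambda=0$ and $g\equiv0$. It also covers the SCAD, MCP, and transformed $\ell_1$ penalties in their DC form $\lambda\|\cdot\|_1-g$ from \cite{WCP}. All these penalties are bounded, so $\mathbf F$ is not coercive when $m<d$.

\subsection{The capped-\texorpdfstring{$\ell_1$}{l1} minus \texorpdfstring{$\ell_2$}{l2} model}

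The model (CS-2M) of \cite{PDAS} has $h(x)=\lambda\sum_{i=1}^d\min\{|x_i|,\mathcal T\}$ and $g(x)=\lambda\|x\|$, with $\lambda,\mathcal T>0$.

\begin{proposition}
For this model, either $(z_n)$ converges to a critical point, or
\[
z_n/n\to\overline z\in\ker A\quad\text{with}\quad\|\overline z\|=\nu\gamma\lambda .
\]
If $\ker A\neq\{0\}$, the second alternative holds for a nonempty open set of initial points.
\end{proposition}
\begin{proof}
Suppose that Theorem~\ref{t:bdr}(a) fails. Since $\mathbf F\geq f-\lambda\|\cdot\|$, case (b) holds, with $\overline z\neq0$. Also, $\|Az_n\|^2=O(\|z_n\|)$ by \eqref{eq:Fn}, so $A\overline z=0$. As $(w_n)$ is bounded, $u_n/n^p\to\overline z$, and $w_n=\lambda u_n/\|u_n\|\to\lambda\overline z/\|\overline z\|$. If $\overline z_i\neq0$, then $a_{n,i}=0$ for large $n$. Hence \eqref{eq:kernel} gives $\ip{x_n}{\overline z}\sim n\nu\gamma\lambda\|\overline z\|$. Comparing with $\ip{x_n}{\overline z}\sim n^p\|\overline z\|^2$, we find $p=1$ and $\|\overline z\|=\nu\gamma\lambda$.

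For the last assertion, let $z$ be a critical point, so that $A^\top(Az-b)=w-a$ with $w\in\partial g(z)$ and $a\in\partial h(z)$. Both $w$ and $a$ are bounded independently of $z$, and hence so is $Az$. Moreover,
\[
\lambda\|z\|=\ip wz=\ip{Az-b}{Az}+\ip az\leq C+\lambda d\mathcal T.
\]
The critical points therefore form a bounded set, on which $\mathbf F$ has a lower bound $F_0$. By \eqref{eq:Fn}, a run with $\mathcal F_1<F_0$ cannot converge.

Comparing $z_1$ with $x_1$ in the $z$-subproblem and using $g^*(w_1)=0$, we get $\mathcal F_1\leq f(x_1)+h(x_1)-\ip{w_1}{x_1}$. The right-hand side is continuous in $(y_0,z_0,w_0)$. Take a unit vector $z\in\ker A$, and let $y_0=z_0=Rz$ and $w_0=\lambda z$. Then $x_1=Rz+\prox_{\gamma f}(0)$ and $w_1=\lambda z$. The right-hand side is then at most $C-\lambda R$, which is less than $F_0$ for large $R$.
\end{proof}

\subsection{Analytical examples on the scope of the theorem}

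Take $f\equiv0$ and $\gamma=\nu=1$. If also $g\equiv0$, the BDR reduces to $z_{n+1}\in\prox_h(z_n)$ for $n\geq1$.

\emph{Every law occurs.} Let $d=1$ and $g\equiv0$. Given a rational $p\in\R_{++}\setminus\{1/2\}$, put $\kappa=2-1/p$. Let $h(x)=-x^\kappa/\kappa$ for $x\geq1$, and $h(x)=+\infty$ otherwise. Then $z_{n+1}=z_n+z_{n+1}^{\kappa-1}$, so $z_n\sim(n/p)^p$. Given $\overline\mu>1$, the function $h(x)=-\frac12(1-1/\overline\mu)x^2$ gives $z_{n+1}=\overline\mu z_n$.

\emph{The conclusion $\overline z\neq0$ needs a growth condition on $g$.} Let $d=1$, $g(x)=x^4/4$, and $h(x)=x^4/4-x$. There is no critical point, so (b) holds by Theorem~\ref{t:velocity}(ii). Since $u_n/n^p\to\overline z$ and $u_n^3=w_n=O(n^p)$, we have $\overline z=0$.

\emph{The KL property cannot replace semialgebraicity.} Let $d=2$, $g\equiv0$, $\mathbf e(t)=(\cos t,\sin t)$, and
\[
h(x)=-\sqrt{1+\|x\|^2}-\tfrac14\Big\langle x,\mathbf e\big(\log\sqrt{1+\|x\|^2}\big)\Big\rangle .
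\]
This function is Lipschitz continuous and real analytic, hence a KL function. At $x=r\mathbf e(\vartheta)$ with $r\to+\infty$, the radial and angular components of $-\nabla h$ are
\[
1+\tfrac14\cos(\log r-\vartheta)-\tfrac14\sin(\log r-\vartheta)+o(1)\quad\text{and}\quad\tfrac14\sin(\log r-\vartheta)+o(1).
\]
We have $z_{n+1}=z_n-\nabla h(z_{n+1})$. From a distant initial point, the iterates $z_n=r_n\mathbf e(\vartheta_n)$ therefore satisfy
\[
\tfrac12\leq r_{n+1}-r_n\leq\tfrac32\quad\text{and}\quad\vartheta_{n+1}-\vartheta_n=\frac{\sin(\log r_n-\vartheta_n)+o(1)}{4r_n}.
\]
Suppose that $\vartheta_n\to\overline\vartheta$. For every large integer $k$, the angle $\vartheta_n$ would increase by at least a fixed positive amount while $\log r_n-\overline\vartheta$ crosses $[\pi/6,5\pi/6]+2k\pi$, a contradiction. Hence $z_n/\|z_n\|$ does not converge.

\section{Conclusion}\label{sec:concl}

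For semialgebraic data, the BDR either converges or escapes in a fixed direction, at one of finitely many polynomial or exponential rates. The same holds for the DCA with any admissible pair of components. This description gives a certificate of unboundedness, identifies the asymptotic velocity for convex $f$ and $h$ and Lipschitz continuous $g$, and proves convergence for standard noncoercive recovery models. Three questions are not settled here: the case $\tau=0$, the direction of $z_n$ when $g$ grows faster than quadratically and $\overline z=0$, and the convergence of the normalized increments $(\mathbf x_{n+1}-\mathbf x_n)/n^{p-1}$.

\end{document}
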